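\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bF}{\mathbf{F}}

\begin{document}

\title{The Limit of On- and Off-Policy Monotonic Improvement:\\
Policy Classes on Which Replay Follows a Prescribed Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwaki and Asada bounded the loss of a policy update computed from a mixture of on- and off-policy samples, and on this basis proposed trust region policy optimization with experience replay.
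We determine when this method is monotonic, with exact advantages and expectations, as the KL radius $\delta$ tends to zero.
Let $\alpha$ be the on-policy weight and $W$ the buffer length.
In almost every finite MDP with at least three states and three actions, the method is asymptotically monotonic on every smooth compact policy class if and only if $(1-\alpha)\min\{1,W\sqrt{\delta}\}\to0$.
If $\alpha<1$ is fixed and $W\sqrt\delta$ has a positive or infinite limit, then for any continuous path of policies, even one from the best policy to the worst, we construct a class on which the method follows that path to any given accuracy.
The class does not depend on $\delta$ and can have any dimension below that of the tabular class.
For small fixed $W\sqrt\delta$, the construction also attains the rate of loss allowed by the Iwaki--Asada bound, up to a factor that depends only on the MDP and the total loss.
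\end{abstract}

\section{Introduction}

A reinforcement learning agent should not get worse as it learns, and it should not have to discard its data after each update.
These two demands, {\itshape monotonic improvement} and {\itshape reuse of old samples}, pull in opposite directions, because old samples weight the states incorrectly.

\citet{Iwaki2017} quantified the conflict.
They gave weight $\alpha$ to on-policy samples and weight $1-\alpha$ to the samples of a behavior policy, and proved an improvement bound in which the distance to the behavior policy is multiplied by $1-\alpha$ and by the length of the step.
They suggested that a small step and a suitable $\alpha$ could then preserve monotonicity, and tested this by adding experience replay \citep{Lin1992} to trust region policy optimization (TRPO) \citep{Schulman2015}.
They left open how $\alpha$ should be adapted to the data.

Later counterexamples showed that uncorrected off-policy gradients can fail \citep{Imani2018,Liu2019}.
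These examples use a specially designed MDP, a fixed external behavior policy and no on-policy data.
They do not say what can happen in a typical MDP, when almost all the data are on-policy and the rest come from the agent's own recent policies.

We answer this question for the method of Iwaki and Asada, with exact advantages and expectations and a KL radius $\delta\to0$.
Let $W$ be the number of policies in the buffer.
The following statements hold in almost every MDP with at least three states and three actions.
\begin{itemize}
\item Fix any $\alpha<1$, and let $W\sqrt\delta$ have a positive or infinite limit.
Every continuous path of policies is followed, to any accuracy, on some smooth policy class (Theorem~\ref{tm:main}).
The class can have any dimension below the tabular one.
On the tabular class the method is monotonic.
\item The method is asymptotically monotonic on all smooth compact classes exactly when $(1-\alpha)\min\{1,W\sqrt\delta\}\to0$ (Theorem~\ref{tm:threshold}).
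\item A single one-parameter class defeats all rules for adapting $\alpha$ and $W$ that keep $1-\alpha$ and $W\sqrt\delta$ above given positive levels (Theorem~\ref{tm:adaptive}).
\item For fixed $\alpha<1$ and small fixed $W\sqrt\delta$, any fixed fraction less than one of the range of returns can be lost in $O(1/((1-\alpha)W\delta))$ updates.
The bound of Iwaki and Asada shows that this order is the least possible (Theorem~\ref{tm:rate}).
\end{itemize}
The MDP is not ours to choose, but the policy class is.
It is built from the MDP and the path, and is fixed before $\delta$ tends to zero.
The results therefore limit guarantees that are meant to hold for general policy classes.
They do not predict failure for a particular architecture.

\section{Preliminaries}

Let $(\cS,\cA,\mathcal P,\mathcal R,\rho_0,\gamma)$ be a finite MDP with $\gamma\in(0,1)$.
Throughout, all transition probabilities are positive.
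``Almost every MDP'' refers to Lebesgue measure on $(\mathcal P,\mathcal R)$, with $\cS,\cA,\rho_0,\gamma$ fixed arbitrarily.
For a stationary policy $\pi$, let $\bP^\pi$ be its state transition matrix and $V^\pi,Q^\pi$ its value functions.
Its unnormalized discounted state distribution and its return are
\[
  {\rho^\pi}^\top=\rho_0^\top(\bI-\gamma\bP^\pi)^{-1},
  \qquad \eta(\pi)=\rho_0^\top V^\pi .
\]
The maps $\pi\mapsto\rho^\pi,V^\pi,Q^\pi$ are smooth, and $\rho^\pi(s)$ is bounded below by a positive constant.
We write $\eta_{\min}$ and $\eta_{\max}$ for the extreme returns, $|\cdot|$ for the Euclidean norm, $\one$ for the all-ones vector and $\be_j$ for the coordinate vectors.

Let $\Pi$ be the set of all stationary policies, and $\Pi^\circ$ the set of those with positive action probabilities.
The tangent space of $\Pi^\circ$ is
\[
  U=\Big\{u\in\R^{\cS\times\cA}:\sum_a u(s,a)=0\text{ for all }s\Big\},
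  \qquad n=\dim U=|\cS|(|\cA|-1).
\]
Define $E_\pi:U\to\R^\cS$ by $(E_\pi u)(s)=\sum_a u(s,a)Q^\pi(s,a)$.
Then $E_\pi(\pi'-\pi)$ is the vector of advantages of $\pi'$ over $\pi$.
The expected KL divergence and the Fisher inner product are
\begin{align*}
  D(\pi,\pi')&=(1-\gamma)\sum_s\rho^\pi(s)D_{\rm KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big),\\
  \langle u,v\rangle_\pi&=(1-\gamma)\sum_{s,a}\rho^\pi(s)\frac{u(s,a)v(s,a)}{\pi(a|s)},
\end{align*}
and $\|u\|_\pi$ is the corresponding norm.

A {\itshape policy class} of dimension $d$ is a smooth embedding $\Psi:\Theta\to\Pi^\circ$ of a compact box $\Theta\subset\R^d$.
Here smooth means $C^\infty$ on a neighborhood of $\Theta$, and an embedding is an injective map with injective derivative.
A {\itshape run} of TRPO with experience replay is a sequence $\pi_k=\Psi(\theta_k)$ with
\begin{equation}
  \pi_{k+1}\in\operatorname*{arg\,max}
  \big\{\mu_k^\top E_{\pi_k}(\pi'-\pi_k):\ \pi'\in\Psi(\Theta),\ D(\pi_k,\pi')\le\delta\big\},
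  \label{eq:update}
\end{equation}
where
\begin{equation}
  \mu_k=\alpha\rho^{\pi_k}+(1-\alpha)\bar\rho_{k,W},\qquad
  \bar\rho_{k,W}=\frac1m\sum_{j=k-m+1}^{k}\rho^{\pi_j},\qquad m=\min\{W,k+1\}.
  \label{eq:mixture}
\end{equation}
This is the procedure of \citet[Section 4.1]{Iwaki2017} with exact expectations.
The buffer starts empty and holds only policies of the run itself.
We allow $W=\infty$.
We call $(\alpha,W,\delta)$ a {\itshape setting} and put
\[
  h=\sqrt{2\delta},\qquad \lambda=(1-\alpha)\min\{1,Wh\}.
\]

A run {\itshape $\varepsilon$-follows} a path $c:[0,1]\to\Pi$ if there are $N$ and $0=\sigma_0\le\dots\le\sigma_N=1$, with consecutive gaps at most $\varepsilon$, such that $|\pi_k-c(\sigma_k)|\le\varepsilon$ for all $k\le N$.
The {\itshape drop} of a run is $\sup_{j\le k}(\eta(\pi_j)-\eta(\pi_k))$.
A run is monotonic exactly when its drop is zero.

\section{Prescribed Paths from On- and Off-Policy Mixtures}

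This section constructs policy classes on which the method follows a given path.
We begin with two known results.

\begin{lemma}\label{lm:pdl}
\citep[Lemma 6.1]{Kakade2002}
For all $\pi,\pi'\in\Pi$,
\[
  V^{\pi'}-V^\pi=(\bI-\gamma\bP^{\pi'})^{-1}E_\pi(\pi'-\pi).
\]
\end{lemma}
In particular, the derivatives in a direction $u\in U$ satisfy
\begin{equation}
  E_\pi u=(\bI-\gamma\bP^\pi)\,\mathrm dV^\pi(u),\qquad
  \mathrm d\eta(u)={\rho^\pi}^\top E_\pi u .
  \label{eq:derivative}
\end{equation}

\begin{lemma}\label{lm:IA}
\citep[main theorem]{Iwaki2017}
Write $|u|_*=\max_s\sum_a|u(s,a)|$.
For all $\pi,\pi',\beta\in\Pi$ and $\alpha\in[0,1]$,
\begin{align*}
  \eta(\pi')-\eta(\pi)\ge{}&\big(\alpha\rho^\pi+(1-\alpha)\rho^\beta\big)^\top E_\pi(\pi'-\pi)\\
  &-\frac{\gamma\|Q^\pi\|_\infty}{(1-\gamma)^2}\,|\pi'-\pi|_*
  \big(\alpha|\pi'-\pi|_*+(1-\alpha)|\pi'-\beta|_*\big).
\end{align*}
\end{lemma}

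Along a run, this bound takes the following form.

\begin{corollary}\label{co:step}
There is a constant $C$, depending only on the MDP, such that $D(\pi,\pi')\le\delta$ implies $|\pi'-\pi|\le Ch$, and every run on every class satisfies
\[
  |\mu_k-\rho^{\pi_k}|\le C\lambda,\qquad
  \eta(\pi_{k+1})-\eta(\pi_k)\ge-Ch(h+\lambda).
\]
\end{corollary}
\begin{proof}
The first claim follows from Pinsker's inequality and the lower bound on $\rho^\pi(s)$.
Hence every $\pi_j$ in the buffer is within $O(\min\{1,Wh\})$ of both $\pi_k$ and $\pi_{k+1}$.
Since $\rho^\pi$ is Lipschitz in $\pi$, the bound on $\mu_k$ follows.
For the last claim, average Lemma~\ref{lm:IA} over $\beta=\pi_j$ in the buffer.
The averaged first term is the optimal value of \eqref{eq:update}, which is nonnegative because $\pi_k$ is feasible.
\end{proof}

Next we record the usual relation between \eqref{eq:update} and the natural gradient, with an error term.
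For a $C^1$ embedding $\Psi$, define a vector $g_\Psi$, a matrix $\bF_\Psi$ and, where $g_\Psi\ne0$, a direction $f_\Psi$ by
\[
  g_\Psi(\theta,\mu)_i=\mu^\top E_{\Psi(\theta)}\partial_i\Psi(\theta),\qquad
  \bF_\Psi(\theta)_{ij}=\langle\partial_i\Psi,\partial_j\Psi\rangle_{\Psi(\theta)},\qquad
  f_\Psi=\frac{\bF_\Psi^{-1}g_\Psi}{(g_\Psi^\top\bF_\Psi^{-1}g_\Psi)^{1/2}} .
\]

\begin{lemma}\label{lm:npg}
Fix a class $\Psi$ and $a>0$, and let $\mu_k$ be any convex combination of discounted state distributions.
If $\theta_k$ is at distance at least $a$ from $\partial\Theta$ and $|g_\Psi(\theta_k,\mu_k)|\ge a$, then every solution of \eqref{eq:update} satisfies
\[
  \theta_{k+1}=\theta_k+h f_\Psi(\theta_k,\mu_k)+O(h^{3/2})
\]
as $h\to0$, uniformly in $\theta_k$ and $\mu_k$.
\end{lemma}
\begin{proof}
An embedding of a compact box has a Lipschitz inverse.
So by Corollary~\ref{co:step}, every feasible increment $v=\theta'-\theta_k$ is $O(h)$.
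Taylor expansion gives
\begin{equation}
  D(\pi_k,\Psi(\theta'))=\tfrac12v^\top\bF v+O(|v|^3),\qquad
  \mu_k^\top E_{\pi_k}(\Psi(\theta')-\pi_k)=g^\top v+O(|v|^2).
  \label{eq:taylor}
\end{equation}
Thus every feasible $v$ has $v^\top\bF v\le h^2+O(h^3)$.
Also, $(h-Ch^2)f$ is feasible for a large constant $C$ and small $h$.
The vector $g$ is a positive multiple of $\bF f$, with a factor bounded away from zero.
Comparing a maximizer $v$ with $(h-Ch^2)f$ therefore gives $f^\top\bF v\ge h-O(h^2)$.
Since $f^\top\bF f=1$, we obtain $(v-hf)^\top\bF(v-hf)=O(h^3)$.
\end{proof}

The construction needs to move the value function and the state distribution independently.
Call $\pi\in\Pi^\circ$ {\itshape regular} if the linear map
\[
  U\to\R^\cS\times\one^\perp,\qquad u\mapsto\big(\mathrm dV^\pi(u),\mathrm d\rho^\pi(u)\big)
\]
is onto.
A {\itshape regular path} is a smooth map from $[0,1]$ to the regular policies.
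Call an MDP {\itshape generic} if $|\cS|,|\cA|\ge3$ and every continuous path in $\Pi$ is a uniform limit of regular paths.

\begin{lemma}\label{lm:generic}
If $|\cS|\ge3$ and $|\cA|\ge3$, then almost every MDP is generic.
\end{lemma}
\begin{proof}
We use three facts about semialgebraic sets \citep{BCR1998}.
Semialgebraic maps do not increase dimension, and injective ones preserve it.
A set whose fibers over a set of dimension $p$ have dimension at most $q$ has dimension at most $p+q$.
A set of less than full dimension is Lebesgue null.

The MDPs form a set of dimension $M=|\cS|^2|\cA|$, and regularity is a semialgebraic condition on the pair consisting of the MDP and $\pi$.
Fix $\pi\in\Pi^\circ$.
We claim that the MDPs in which $\pi$ is not regular form a set of dimension at most $M-2$.

Fix an action $a_0$, and for $a\ne a_0$ put
\[
  q_{sa}=Q^\pi(s,a)-Q^\pi(s,a_0),\qquad
  p_{sa}=\mathcal P(\cdot|s,a)-\mathcal P(\cdot|s,a_0)\in\one^\perp .
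\]
The tuple $(\bP^\pi,V^\pi,q,p)$ lies in an affine space of dimension $|\cS|^2+n|\cS|=M$.
It determines the MDP: $(\bP^\pi,p)$ determines $\mathcal P$, $(V^\pi,q)$ determines $Q^\pi$, and the Bellman equation then gives $\mathcal R$.
So we may count dimensions in these coordinates.

Use the entries $u(s,a)$ with $a\ne a_0$ as coordinates on $U$.
From the definition of $E_\pi$, and by differentiating ${\rho^\pi}^\top(\bI-\gamma\bP^\pi)=\rho_0^\top$, we get
\[
  (E_\pi u)(s)=\sum_{a\ne a_0}u(s,a)q_{sa},\qquad
  (\bI-\gamma\bP^\pi)^\top\mathrm d\rho^\pi(u)=Hu,
\]
where $Hu=\gamma\sum_s\sum_{a\ne a_0}\rho^\pi(s)u(s,a)p_{sa}$.
The matrix $(\bI-\gamma\bP^\pi)^\top$ maps $\one^\perp$ bijectively to itself.
By \eqref{eq:derivative}, $\pi$ is therefore regular exactly when $E_\pi$ is onto and $H$ maps $\ker E_\pi$ onto $\one^\perp$.

The first condition fails only if, for some $s$, all the $q_{sa}$ vanish.
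This has codimension $|\cA|-1\ge2$.
Now fix $(\bP^\pi,V^\pi,q)$ with $E_\pi$ onto.
Then $\rho^\pi$ is fixed and positive, and $\ker E_\pi$ has dimension $|\cS|(|\cA|-2)\ge|\cS|$.
The linear map $p\mapsto H|_{\ker E_\pi}$ is onto the space of linear maps from $\ker E_\pi$ to $\one^\perp$.
Among $i\times j$ matrices with $i\le j$, those of rank less than $i$ have codimension $j-i+1$.
Here $i=|\cS|-1$ and $j\ge|\cS|$, so the codimension is at least $2$.
This proves the claim.

Let $c:[0,1]\to\Pi^\circ$ be a polynomial path with rational coefficients.
By the claim, the pairs consisting of an MDP and a $\sigma$ for which $c(\sigma)$ is not regular form a set of dimension at most $M-1$.
Its projection to the MDPs is null.
There are countably many such paths, and they are dense among the continuous paths in $\Pi$.
\end{proof}

The central step is to wind a thin helix around a regular path.
On each turn, $V^\pi$ moves around a circle on which the return is constant, and $\rho^\pi$ moves around a matching circle a quarter turn out of phase.
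A replayed policy at angle $\psi$ then adds a multiple of $1-\cos(\phi-\psi)$ to the slope of the surrogate at angle $\phi$.
To leading order, every replayed policy pushes the run forward, and this push outweighs a slow change of the return along the axis.

To state this, let $x:[0,T]\to\Pi^\circ$ be a curve and $\kappa\ge1$.
For $0<l\le t\le T$, let $\mathcal B(t,l)$ be the set of averages $\int_{t-l}^{t}\rho^{x(u)}\nu(u)\,du$ over probability densities $\nu$ with $1/(\kappa l)\le\nu\le\kappa/l$.
Put $\mathcal B(t,0)=\{\rho^{x(t)}\}$.
A vector $\mu$ is {\itshape $(w,\tau)$-admissible at $t$} if it is a convex combination of elements of the sets $\mathcal B(t,l)$ in which the terms with $l\ge\min\{t,\tau\}$ have total weight at least $w$.

\begin{lemma}\label{lm:helix}
Let $|\cS|,|\cA|\ge3$, let $c$ be a regular path and let $\kappa\ge1$.
There are positive constants $\Lambda,r_0,C_0$, depending only on the MDP, $c$ and $\kappa$, such that the following holds for every $w\in(0,1]$.
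\begin{enumerate}
\item[(a)] For $0<r\le wr_0$ there are a smooth embedding $x:[0,T]\to\Pi^\circ$ with $\|\dot x\|_x=1$, an increasing homeomorphism $\hat\sigma:[0,T]\to[0,1]$ with $|x(t)-c(\hat\sigma(t))|\le C_0r$, and $g_0>0$, such that every $\mu$ that is $(w,\Lambda r)$-admissible at $t$ satisfies
\begin{equation}
  \mu^\top E_{x(t)}\dot x(t)\ge g_0,\qquad
  \mu^\top E_{x(t)}\text{ is not a multiple of }\langle\dot x(t),\cdot\rangle_{x(t)} .
  \label{eq:forward}
\end{equation}
\item[(b)] For $0<r\le r_0$ the same holds, with $T\le C_0/(wr)$, for the admissible vectors that use only the lengths $l=0$ and $l=\min\{t,\Lambda r\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\itshape Step 1: coordinates around the path.}
Number three of the states $1,2,3$.
Let $\bX$ and $\bY$ be the $|\cS|\times2$ matrices whose $j$-th columns are $\be_j-\rho_0(j)\one$ and $\be_j-\be_3$, respectively.
Then
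\[
  \rho_0^\top\bX=0,\qquad\one^\top\bY=0,\qquad\bY^\top\bX=\bI .
\]
Let $\bJ$ be the rotation of $\R^2$ by a quarter turn counterclockwise, and let $\bG_\sigma=(\bI-\gamma\bP^{c(\sigma)})^{-1}$.
Since $\bG_\sigma\one=\one/(1-\gamma)$, the columns of $\bG_\sigma^\top\bY$ lie in $\one^\perp$.

There is a smooth map $\Phi(\sigma,y,z)\in\Pi^\circ$, defined for $\sigma\in[0,1]$ and $(y,z)$ near zero in $\R^2\times\R$, with $\Phi(\sigma,0,0)=c(\sigma)$ and
\begin{equation}
  V^{\Phi(\sigma,y,z)}=V^{c(\sigma)}+\bX y+z\one,\qquad
  \rho^{\Phi(\sigma,y,z)}=\rho^{c(\sigma)}-\bG_\sigma^\top\bY\bJ y .
  \label{eq:chart}
\end{equation}
Indeed, let $\Gamma(\pi)=(V^\pi,\rho^\pi)$, and let $R_\sigma$ be the Moore--Penrose right inverse of $\mathrm d\Gamma$ at $c(\sigma)$.
It is smooth in $\sigma$ by regularity.
The map $v\mapsto\Gamma(c(\sigma)+R_\sigma v)-\Gamma(c(\sigma))$ on $\R^\cS\times\one^\perp$ has the identity as its derivative at zero.
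The inverse function theorem, with the compact parameter $\sigma$, gives $\Phi$.

{\itshape Step 2: the helix.}
Let $b\in(0,1]$ be a constant to be chosen.
Put $y(\phi)=(\cos\phi,\sin\phi)^\top$, so that $y'=\bJ y$, and
\[
  \sigma(\phi)=bwr\log(1+r\phi)\ \text{ in case (a)},\qquad
  \sigma(\phi)=bwr^2\phi\ \text{ in case (b)}.
\]
In both cases $0<\sigma'\le bwr^2$.
Define $\phi^*$ by $\sigma(\phi^*)=1$, and for $\phi,\psi\in[0,\phi^*]$ put
\[
  \tilde x(\phi)=\Phi\big(\sigma(\phi),\,ry(\phi),\,r^2(1-e^{-\phi})\big),\qquad
  Z(\phi,\psi)=r^{-2}\,{\rho^{\tilde x(\psi)}}^\top E_{\tilde x(\phi)}\tilde x'(\phi).
\]
In this step $r$ is small, and all constants depend only on the MDP and $c$.
By \eqref{eq:chart}, the derivative of $V^{\tilde x(\phi)}$ is $r\bX\bJ y(\phi)+O(r^2)$.
As $\bX$ is injective, $|\tilde x'|$ is at least a constant times $r$.
It is also $O(r)$ by the definition of $\tilde x$.
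From \eqref{eq:derivative} and \eqref{eq:chart}, with $\bG=\bG_{\sigma(\phi)}$,
\begin{align*}
  \eta(\tilde x(\phi))&=\eta(c(\sigma(\phi)))+r^2(1-e^{-\phi}),\\
  E_{\tilde x(\phi)}\tilde x'(\phi)&=r\,\bG^{-1}\bX\bJ y(\phi)+O(r^2),\\
  \rho^{\tilde x(\psi)}-\rho^{\tilde x(\phi)}&=r\,\bG^\top\bY\bJ\big(y(\phi)-y(\psi)\big)+O(|\sigma(\phi)-\sigma(\psi)|).
\end{align*}
The derivative of the first line is $r^2Z(\phi,\phi)$.
The inner product of the leading terms of the other two lines is
\[
  r^2\big(y(\phi)-y(\psi)\big)^\top\bJ^\top\bY^\top\bX\bJ y(\phi)=r^2\big(1-\cos(\phi-\psi)\big).
\]
Hence there is $C\ge1$ such that
\begin{gather}
  r/C<\|\tilde x'(\phi)\|_{\tilde x(\phi)}<Cr,\qquad|\tilde x(\phi)-c(\sigma(\phi))|<Cr,\label{eq:speed}\\
  |Z(\phi,\phi)-e^{-\phi}|<Cbw,\label{eq:on}\\
  \big|Z(\phi,\psi)-Z(\phi,\phi)-(1-\cos(\phi-\psi))\big|<Cr+C|\sigma(\phi)-\sigma(\psi)|/r.\label{eq:off}
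\end{gather}
The path has a compact neighborhood consisting of regular policies.
Enlarging $C$, we may assume that at each $\pi$ in this neighborhood there is a direction $u_\pi$ with
\begin{equation}
  E_\pi u_\pi=(1-\gamma)\one,\qquad\|u_\pi\|_\pi\le C.
  \label{eq:up}
\end{equation}
We take $r_0$ so small that \eqref{eq:speed} keeps the helix in this neighborhood.

The inequalities \eqref{eq:speed}--\eqref{eq:off} are strict and their variables range over compact sets.
They therefore survive a sufficiently small $C^1$ perturbation of $\tilde x$.
Smooth embeddings of a compact interval are $C^1$-dense among smooth maps into $\R^n$ when $n\ge3$ \citep[Chapter 2]{Hirsch1976}.
So we may assume that $\tilde x$ is an embedding.
From here on we use only \eqref{eq:speed}--\eqref{eq:up}.
Let $x(t)=\tilde x(\phi(t))$ be the parametrization by Fisher arc length, and let $\hat\sigma(t)=\sigma(\phi(t))$.
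In case (b), $T\le Cr\phi^*=C/(bwr)$.

{\itshape Step 3: averaging over the buffer.}
Put $\Lambda=2C$ and $\kappa'=\kappa C^2$.
Take $\mu\in\mathcal B(t,l)$, with $l\le\Lambda r$ in case (b).
The interval $[t-l,t]$ corresponds to an interval of angles $[\phi-L,\phi]$, where $l/(Cr)\le L\le Cl/r$.
If $l>0$, the averaging density becomes a density in $\psi$ between $1/(\kappa'L)$ and $\kappa'/L$.
Write $\mathbb E$ for this average, with $\psi=\phi$ if $l=0$.
We claim that
\begin{equation}
  \mathbb E\,[\sigma(\phi)-\sigma(\psi)]\le\kappa'bwr .
  \label{eq:lag}
\end{equation}
This is trivial if $l=0$.
In case (a), $\sigma(\phi)-\sigma(\psi)\le bwr\log(\phi/\psi)$.
The logarithm decreases in $\psi$, so its uniform average over $[\phi-L,\phi]$ is at most its uniform average over $[0,\phi]$, which is $1$.
In case (b), $L\le2C^2$, so the difference is at most $2C^2bwr^2\le\kappa'bwr$ for $r\le1/2$.
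This proves \eqref{eq:lag}.

Let $a=\min\{e^{-2},1/(2\kappa')\}$, choose $b=a/(16C^3\kappa')$ and $C_0=C/b$, and require $r_0\le a/(8C^3)$.
By \eqref{eq:on}, \eqref{eq:off} and \eqref{eq:lag},
\[
  \mathbb EZ(\phi,\psi)=e^{-\phi}+\mathbb E[1-\cos(\phi-\psi)]+\mathrm{err},\qquad
  |\mathrm{err}|\le Cr+2C\kappa'bw\le\frac{a}{4C^2}.
\]
Moreover $|\mathrm{err}|\le wa/(4C^2)$ in case (a), because $r\le wr_0$.
The same holds in case (b) when $l=0$, by \eqref{eq:on}.
The slope that we must bound is
\[
  \mu^\top E_{x(t)}\dot x(t)=r^2\,\mathbb EZ(\phi,\psi)\big/\|\tilde x'(\phi)\|_{\tilde x(\phi)} .
\]

Suppose that $l\ge\min\{t,\Lambda r\}$.
Then $L=\phi$ or $L\ge2$, and so $\phi\le2$ or $L\ge2$.
If $\phi\le2$, then $e^{-\phi}\ge a$.
If $L\ge2$, then
\[
  \mathbb E[1-\cos(\phi-\psi)]\ge\frac1{\kappa'}\Big(1-\frac{\sin L}{L}\Big)\ge a.
\]
Either way $\mathbb EZ\ge a/2$, and the slope is at least $g_1=ar/(2C)$.
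For all the other lengths allowed in the statement, $\mathbb EZ\ge-wa/(4C^2)$, and the slope is at least $-wg_1/2$.
An admissible combination thus has slope at least $g_0=wg_1/2$.

Finally, $|\mathbb EZ|\le4$, so an admissible $\mu$ has slope at most $4Cr<1/C$ in absolute value.
If $\mu^\top E_{x(t)}$ were a multiple of $\langle\dot x(t),\cdot\rangle_{x(t)}$, its dual Fisher norm would be less than $1/C$.
But $\mu^\top\one=1/(1-\gamma)$, so by \eqref{eq:up} this norm is at least $1/C$.
\end{proof}

It remains to place the helix in a class of the required dimension and to show that the runs stay near it.
We say that a sequence of settings $(\alpha_i,W_i,\delta_i)$ {\itshape has limit} $(\alpha,\tau)$ if $\delta_i\to0$, $\alpha_i\to\alpha$ and $W_i\sqrt{2\delta_i}\to\tau\in(0,\infty]$.

\begin{lemma}\label{lm:realize}
Let $x:[0,T]\to\Pi^\circ$ be a smooth embedding with $\|\dot x\|_x=1$.
Let $\alpha\in[0,1]$ and $\tau\in(0,\infty]$, and suppose that \eqref{eq:forward} holds for all $t$, for some $g_0>0$, with
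\[
  \mu(t)=\alpha\rho^{x(t)}+(1-\alpha)\int_0^1\rho^{x(t-u\min\{t,\tau\})}\,du .
\]
Let $1\le d\le n-1$ and $\varepsilon>0$.
Then there are a box $\Theta\subset\R^d$ containing $0$ and a nonempty $C^1$-open set of classes on $\Theta$ with the following property.
For each of these classes, each sequence of settings with limit $(\alpha,\tau)$ and all large $i$, every run from $\theta_0=0$ satisfies $|\pi_k-x(kh)|\le\varepsilon$ for all $k\le T/h$.
\end{lemma}
\begin{proof}
By \eqref{eq:forward}, the space
\[
  N_t=\{u\in U:\ \mu(t)^\top E_{x(t)}u=0,\ \langle\dot x(t),u\rangle_{x(t)}=0\}
\]
has dimension $n-2$.
The function $\mu(t)$ is Lipschitz, and so is the Euclidean projector onto $N_t$.
Hence there are Lipschitz, pointwise linearly independent vectors $u_2(t),\dots,u_d(t)\in N_t$.
To obtain them, cut $[0,T]$ into pieces on which the projector varies by less than $1/2$ in norm, and on each piece project the vectors already chosen at its left end.
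Extend $x$ smoothly and the $u_j$ constantly past the ends of $[0,T]$, and put
\[
  \Psi_0(t,v_2,\dots,v_d)=x(t)+\sum_{j=2}^d\int_t^{t+v_j}u_j(t')\,dt' .
\]
This map has a Lipschitz derivative.
At $t\be_1$ its value is $x(t)$ and its partial derivatives are $\dot x(t),u_2(t),\dots,u_d(t)$.
So it embeds $\Theta=[-\zeta,T+\zeta]\times[-\zeta,\zeta]^{d-1}$ into $\Pi^\circ$ for small $\zeta>0$.
By the definition of $N_t$, at $(t\be_1,\mu(t))$ the vector $g_{\Psi_0}$ is a positive multiple of $\be_1$, and $\bF_{\Psi_0}\be_1=\be_1$.
Therefore
\begin{equation}
  f_{\Psi_0}(t\be_1,\mu(t))=\be_1\qquad(0\le t\le T).
  \label{eq:solution}
\end{equation}

Choose a compact neighborhood $\mathcal N$ of $\{(t\be_1,\mu(t)):0\le t\le T\}$ on which $\theta$ stays away from $\partial\Theta$ and $g_{\Psi_0}$ stays away from zero.
Then $f_{\Psi_0}$ is Lipschitz on $\mathcal N$.
Consider the smooth maps $\Psi:\Theta\to\Pi^\circ$ with $\|\Psi-\Psi_0\|_{C^1}<\xi$.
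Such maps exist for every $\xi>0$: approximate $\log\Psi_0$ in $C^1$ by polynomials and apply the softmax.
For small $\xi$ each such $\Psi$ is an embedding, and on $\mathcal N$ the vector $g_\Psi$ stays away from zero and $|f_\Psi-f_{\Psi_0}|\le B\xi$.
Here and below, $B$ denotes constants that do not depend on $\xi$ or $\Psi$.

Fix such a $\Psi$, and let $\chi_k=\max_{j\le k}|\theta_j-jh\be_1|$ for $k\le T/h$.
Then $|\pi_j-x(jh)|\le B(\chi_k+\xi)$ for $j\le k$.
The mean of $\rho^{x(jh)}$ over the $m$ indices in the buffer differs by $O(h)$ from $\int_0^1\rho^{x(kh-u(m-1)h)}du$, because
\begin{equation}
  |u(m-1)-j|\le1\qquad\text{for }u\in[j/m,(j+1)/m],\ 0\le j<m .
  \label{eq:riemann}
\end{equation}
Also $(m-1)h=\min\{kh,(W-1)h\}=\min\{kh,\tau\}+o(1)$.
Hence
\[
  |\mu_k-\mu(kh)|\le B(\chi_k+\xi)+o(1).
\]
All $o(1)$ terms tend to zero as $i\to\infty$, uniformly over $k\le T/h$ and over runs.
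As long as $(\theta_k,\mu_k)\in\mathcal N$, Lemma~\ref{lm:npg} and \eqref{eq:solution} give
\[
  \chi_{k+1}\le\chi_k+Bh\big(\chi_k+\xi+o(1)\big).
\]
Since $\chi_0=0$, this implies $\chi_k\le(\xi+o(1))e^{BT}$.
Choose $\xi$ small, and then $i$ large.
By induction on $k$, the pair $(\theta_k,\mu_k)$ stays in $\mathcal N$ for all $k\le T/h$, and $|\pi_k-x(kh)|\le\varepsilon$.
\end{proof}

Lemmas~\ref{lm:generic}, \ref{lm:helix} and \ref{lm:realize} now yield the main result.

\begin{theorem}\label{tm:main}
(Prescribed Paths under Experience Replay)
The following holds in every generic MDP, and hence in almost every MDP with $|\cS|,|\cA|\ge3$.
Let $c:[0,1]\to\Pi$ be continuous, and let $\varepsilon>0$, $\alpha\in[0,1)$, $\tau\in(0,\infty]$ and $1\le d\le n-1$.
There is a policy class of dimension $d$ such that, for every sequence of settings with limit $(\alpha,\tau)$ and all large $i$, every run from $\theta_0=0$ $\varepsilon$-follows $c$.
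The classes with this property contain a nonempty $C^1$-open set.
\end{theorem}
\begin{proof}
Choose a regular path within $\varepsilon/4$ of $c$.
Apply Lemma~\ref{lm:helix}(a) to it with $\kappa=1$, $w=1-\alpha$, and $r$ so small that $\Lambda r\le\tau$ and $C_0r\le\varepsilon/4$.
The vector $\mu(t)$ of Lemma~\ref{lm:realize} is then $(w,\Lambda r)$-admissible at $t$, so that lemma applies, with accuracy $\varepsilon/4$.
Take $N=\lfloor T/h\rfloor$, $\sigma_k=\hat\sigma(kh)$ for $k<N$, and $\sigma_N=1$.
For small $h$, the uniform continuity of $\hat\sigma$ and $c$ gives the required inequalities.
\end{proof}

Since the path is arbitrary, so is the learning curve.

\begin{corollary}\label{co:curve}
In a generic MDP, let $\bar\eta:[0,1]\to[\eta_{\min},\eta_{\max}]$ be continuous.
Then Theorem~\ref{tm:main} holds with the condition $|\pi_k-c(\sigma_k)|\le\varepsilon$ replaced by $|\eta(\pi_k)-\bar\eta(\sigma_k)|\le\varepsilon$.
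\end{corollary}
\begin{proof}
Let $\pi_-$ and $\pi_+$ be a worst and a best policy.
For $u\in[0,1]$ define
\[
  \pi^{u}(a|s)\propto(1-u)\rho^{\pi_-}(s)\pi_-(a|s)+u\rho^{\pi_+}(s)\pi_+(a|s).
\]
The right side satisfies the linear flow equations, so it is the discounted state-action distribution of $\pi^u$.
Thus $\eta(\pi^u)=(1-u)\eta_{\min}+u\eta_{\max}$, and $\pi^u$ is continuous in $u$.
So $\bar\eta=\eta\circ c$ for a continuous path $c$.
Apply Theorem~\ref{tm:main} and the Lipschitz continuity of $\eta$.
\end{proof}

\begin{remark}\label{rm:tabular}
The range of dimensions cannot be extended to the tabular class.
Suppose that \eqref{eq:update} is solved over all of $\Pi^\circ$.
If the solution had a negative advantage at some state, resetting it to $\pi_k$ at that state would raise the objective and lower $D$.
So all advantages are nonnegative, and by Lemma~\ref{lm:pdl} the run is monotonic in every setting.
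Theorem~\ref{tm:main} shows that this protection can be lost with a single missing dimension.
Note also that $\tau$ may be arbitrarily small.
By Corollary~\ref{co:step}, every replayed policy then stays within $O(\tau)$ of the current policy while the return falls through almost its whole range.
\end{remark}

\section{Consequences for TRPO with Experience Replay}

We now ask what can be gained by tuning the method or by sharpening its bound.

\subsection{The Threshold for Monotonic Improvement}

The next theorem says exactly when a small trust region and a suitable mixture coefficient are enough.

\begin{theorem}\label{tm:threshold}
In a generic MDP, let $(\alpha_i,W_i,\delta_i)$ be settings with $\delta_i\to0$, and let $\lambda_i=(1-\alpha_i)\min\{1,W_i\sqrt{2\delta_i}\}$.
\begin{enumerate}
\item[(a)] If $\lambda_i\to0$, then on every fixed class the supremum of the drop over all infinite runs tends to zero.
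\item[(b)] Otherwise, for every $1\le d\le n-1$ and $\varepsilon>0$ there is a class of dimension $d$ on which, for infinitely many $i$, every run from $\theta_0=0$ has drop at least $\eta_{\max}-\eta_{\min}-\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $J=\eta\circ\Psi$ and $G(\theta)=\max_{\theta'\in\Theta}\nabla J(\theta)^\top(\theta'-\theta)$.
The function $G$ is continuous and nonnegative.
A zero of $G$ is a vertex of $\Theta$ or a critical point of the restriction of $J$ to the relatively open face that contains it.
By Sard's theorem, the critical values of a $C^\infty$ function form a null set.
So $J(\{G=0\})$ is compact and null.

Given $\varepsilon>0$, we can therefore choose finitely many closed intervals of positive length, disjoint from this set, such that every subinterval of $[\eta_{\min},\eta_{\max}]$ of length $\varepsilon$ contains one of them.
By compactness there is $G_0>0$ such that $G(\theta)\ge G_0$ whenever $J(\theta)$ lies in one of these intervals.

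By Corollary~\ref{co:step} and \eqref{eq:taylor}, for every feasible increment $v$, both the surrogate and the true improvement equal $\nabla J(\theta_k)^\top v+O(h(h+\lambda))$.
There is $c_1>0$ such that $v=c_1h(\theta'-\theta_k)$ is feasible for all $\theta',\theta_k\in\Theta$ and small $h$.
Hence, whenever $J(\theta_k)$ lies in one of the intervals,
\[
  J(\theta_{k+1})-J(\theta_k)\ge c_1hG_0-O(h(h+\lambda))>0
\]
for large $i$.
Each update changes $J$ by $O(h)$, which is eventually less than the length of every interval.
So no run passes from above one of the intervals to below it, and every drop is at most $\varepsilon$.

(b) Along a subsequence, $1-\alpha_i$ and $W_i\sqrt{2\delta_i}$ are bounded away from zero.
A further subsequence has a limit $(\alpha,\tau)$ with $\alpha<1$.
Apply Corollary~\ref{co:curve} to a curve from $\eta_{\max}$ to $\eta_{\min}$.
\end{proof}

In particular, a buffer with a fixed number of policies is asymptotically safe for every $\alpha$, while a buffer that keeps the whole history is asymptotically safe only if $\alpha\to1$.

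\subsection{Adaptive Mixture Coefficients}

\citet{Iwaki2017} proposed choosing $\alpha$ from the divergence to the behavior policy.
We allow more freedom.
At each update, let
\begin{equation}
  \mu_k=\sum_{W\in\{1,2,\dots,\infty\}}\omega_{k,W}\,\bar\rho_{k,W},\qquad
  \sum_{W:\,Wh\ge\tau}\omega_{k,W}\ge w,
  \label{eq:adaptive}
\end{equation}
where the probability vector $\omega_k$ may be chosen with full knowledge of the MDP and the history.
Every weighting of the past policies that does not increase with age can be written as such a sum.
Since $\bar\rho_{k,1}=\rho^{\pi_k}$, condition \eqref{eq:adaptive} covers all schedules with $\alpha_k\le1-w$ and $W_kh\ge\tau$.

\begin{theorem}\label{tm:adaptive}
In a generic MDP, let $c:[0,1]\to\Pi$ be continuous, and let $\varepsilon>0$, $w\in(0,1]$, $\tau\in(0,\infty)$ and $K\ge2$.
There are a one-dimensional class and $\delta_0>0$ such that, for $0<\delta\le\delta_0$, every run of \eqref{eq:update} from $\theta_0=0$ with weights \eqref{eq:adaptive} $\varepsilon$-follows $c$.
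This remains true if \eqref{eq:update} is replaced by any step that has the sign of $g_\Psi(\theta_k,\mu_k)$ and satisfies $\delta/K\le D(\pi_k,\pi_{k+1})\le K\delta$.
\end{theorem}
\begin{proof}
Choose a regular path within $\varepsilon/4$ of $c$.
Apply Lemma~\ref{lm:helix}(a) with $\kappa=4K$, and with $r$ so small that $\Lambda r\le\tau/(4\sqrt K)$ and $C_0r\le\varepsilon/4$.
Let $\Psi$ be the curve $x$, extended slightly past both ends.
For small $h$, we show by induction that as long as $\theta_k\le T$,
\begin{equation}
  h/(2\sqrt K)\le\theta_{k+1}-\theta_k\le2\sqrt K\,h .
  \label{eq:spacing}
\end{equation}

Assume this for the earlier steps.
Consider a buffer with $m=\min\{W,k+1\}$ policies, and put $l=\theta_k-\theta_{k-m+1}$.
If $m=1$, then $\bar\rho_{k,W}\in\mathcal B(\theta_k,0)$.
If $m\ge2$, spread mass $1/(m-1)$ uniformly over each gap between consecutive parameters in the buffer.
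By \eqref{eq:spacing}, the resulting density lies between $1/(\kappa l)$ and $\kappa/l$.
By \eqref{eq:riemann}, the corresponding element of $\mathcal B(\theta_k,l)$ is within $O(h)$ of $\bar\rho_{k,W}$.

If $Wh\ge\tau$ and $h\le\tau/2$, then either $l=\theta_k$ or $l\ge(W-1)h/(2\sqrt K)\ge\Lambda r$.
So $\mu_k$ is within $O(h)$ of a vector that is $(w,\Lambda r)$-admissible at $\theta_k$, uniformly in $\omega_k$.
Consequently $g_\Psi(\theta_k,\mu_k)\ge g_0/2$ for small $h$.
Since $\bF_\Psi(\theta_k)=1$, inequality \eqref{eq:spacing} follows from Lemma~\ref{lm:npg} for the update \eqref{eq:update}, and from \eqref{eq:taylor} for the other steps allowed in the statement.

The parameters thus cross $[0,T]$ in steps of length $O(h)$.
Let $N$ be the last index before they leave it, and take $\sigma_k=\hat\sigma(\theta_k)$ for $k<N$ and $\sigma_N=1$.
\end{proof}

\subsection{Tightness of the Penalty along a Run}

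Corollary~\ref{co:step} allows a loss of order $\delta+(1-\alpha)W\delta$ per update.
One might hope that the off-policy errors cancel over many updates, or that the penalty is attained only in exceptional MDPs.
The last theorem excludes both possibilities.

\begin{theorem}\label{tm:rate}
In a generic MDP, let $0<\Delta<\eta_{\max}-\eta_{\min}$.
There are $C,\tau_0>0$, depending only on the MDP and $\Delta$, with the following properties.
\begin{enumerate}
\item[(a)] For every class, setting with $W<\infty$ and run, if $j<k$ and $\eta(\pi_j)-\eta(\pi_k)\ge\Delta$, then
\[
  k-j\ge\frac{1}{C\,(1+(1-\alpha)W)\,\delta}.
\]
\item[(b)] Let $\alpha\in[0,1)$, $\tau\in(0,\tau_0]$ and $1\le d\le n-1$.
There is a class of dimension $d$ such that, for all small $\delta$ and $W=\lceil\tau/h\rceil$, every run from $\theta_0=0$ has $\eta(\pi_0)-\eta(\pi_N)\ge\Delta$ for some
\[
  N\le\frac{C}{(1+(1-\alpha)W)\,\delta}.
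\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows by summing Corollary~\ref{co:step}, since $h(h+\lambda)\le2\delta(1+(1-\alpha)W)$.

For (b), fix a regular path $c$ with $\eta(c(0))-\eta(c(1))>\Delta$.
Choose $\varepsilon>0$ so that this inequality survives moving both endpoints by at most $3\varepsilon$.
Take the constants of Lemma~\ref{lm:helix} for $c$ and $\kappa=1$, and put $\tau_0=\Lambda\min\{r_0,\varepsilon/C_0\}$.

Given $\alpha$ and $\tau$, apply Lemma~\ref{lm:helix}(b) with $w=1-\alpha$ and $r=\tau/\Lambda$.
The vector $\mu(t)$ of Lemma~\ref{lm:realize} uses only the lengths $0$ and $\min\{t,\Lambda r\}$, and gives weight $w$ to the latter.
So Lemma~\ref{lm:realize} applies.
For small $\delta$ and $N=\lfloor T/h\rfloor$, the policies $\pi_0$ and $\pi_N$ are within $3\varepsilon$ of $c(0)$ and $c(1)$, respectively.
Hence the loss is at least $\Delta$.
If $h\le(1-\alpha)\tau$, then $W\delta\le\tau h$ and $(1-\alpha)W\ge1$.
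Therefore
\[
  N\le\frac{C_0\Lambda}{(1-\alpha)\tau h}\le\frac{C_0\Lambda}{(1-\alpha)W\delta}
  \le\frac{2C_0\Lambda}{(1+(1-\alpha)W)\delta}.\qedhere
\]
\end{proof}

Thus, even in one fixed generic MDP, no bound on the average loss per update that is valid for all classes can improve the order $(1-\alpha)W\delta$ in this regime.

\section{Related Works}

Lemma~\ref{lm:IA} extends the on-policy bounds of \citet{Kakade2002}, \citet{Pirotta2013} and \citet{Schulman2015}.
Other improvement bounds for reused data were given by \citet{Gu2017}, \citet{Queeney2022} and \citet{Montenegro2026}.
These bounds concern a single update.
\citet{Queeney2022} shrink the step in inverse proportion to the mean age of the data, which keeps the product of the two fixed.
Theorems~\ref{tm:main} and \ref{tm:rate} concern this scaling, and show that the small losses that it permits at each update can accumulate.
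Convergence guarantees for related methods that reuse samples appear in \citet{Lin2024} and \citet{Zheng2026}.

The closest negative results are those of \citet{Imani2018} and \citet{Liu2019}.
They give MDPs with aliased states in which the off-policy gradient of \citet{Degris2012}, under a fixed behavior policy, leads to a poor policy or vanishes.
\citet{Nota2020} show that dropping the discount from the state distribution can produce an update that is not a gradient, and can lead to the worst policy.
They note that their analysis does not cover natural gradients or replay.
\citet{Lazic2021} show that TRPO with estimated rewards need not converge.
Our result holds in almost every MDP with $|\cS|,|\cA|\ge3$, for every $\alpha<1$, with exact advantages and self-generated data, and it prescribes the path.
In exchange, our policy classes are more elaborate than those in these examples.
The safety of the tabular case in Remark~\ref{rm:tabular} is classical; see \citet{Degris2012} for the off-policy gradient.

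The use of a helix comes from the geometry of non-integrable one-forms.
Small loops give access to directions that such a form appears to forbid \citep{Caratheodory1909,Chow1939}, and any curve in a contact three-manifold can be approximated by a transverse one \citep{Geiges2008}.
Here the form is not fixed, since it depends on the past of the curve.
The new ingredient is \eqref{eq:off}, which gives every replayed policy the same sign to leading order.
The use of Sard's theorem in Theorem~\ref{tm:threshold}(a) is standard for perturbed gradient systems \citep{Benaim2005}.
Statements that any convergence curve is possible have a precedent in numerical linear algebra \citep{Greenbaum1996}.

\section{Conclusion and Outlook}

For exact TRPO with experience replay, in almost every MDP with at least three states and three actions, the quantity $(1-\alpha)\min\{1,W\sqrt\delta\}$ decides whether monotonic improvement survives as $\delta\to0$.
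If it vanishes, the method is asymptotically monotonic on every smooth compact class.
If it does not, then along a subsequence of settings a suitable class makes the method follow any prescribed path.
For small fixed $W\sqrt\delta$, the order of the Iwaki--Asada penalty is attained on average over an entire descent.

Several questions remain.
Our classes are thin and strongly curved, and we have not bounded how small $\delta$ must be for a given class.
The construction needs three actions, because with two actions the policy space is too small to move $V^\pi$ and $\rho^\pi$ independently.
We have not treated sampling noise.
Finally, we have analyzed the constraint that Iwaki and Asada implemented, and it would be interesting to know whether their proposed mixture constraint admits the same examples.

\end{document}
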